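# The Band Spectrum of Observed Information of Deep Networks Achieving Dynamical Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional Fisher information matrix (FIM) of a network is the average over labels of its observed information, the Hessian of the negative log-likelihood at one sample. Hayase and Karakida showed that, under dynamical isometry, the non-zero spectrum of the conditional FIM concentrates at one point proportional to the depth. We ask what the spectrum is before averaging. For wide and deep orthogonal networks, the point splits into an infinite sequence of positive and negative bands, which may merge. We prove that the reciprocal eigenvalues are asymptotically periodic, and that one period follows an explicit freely infinitely divisible law on the circle. For smooth activations this is the law of free unitary Brownian motion, and the gaps between the bands close at a sharp threshold. For tanh, the threshold is reached when the Jacobian's spectrum has normalized variance 16/5. In general, neither the Jacobian's spectrum nor the FIM's determines whether the gaps are open.

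## 1 Introduction

Dynamical isometry keeps the singular values of a network's input-output Jacobian close to one at large depth $L$ (Saxe et al., 2014; Pennington et al., 2018). Hayase and Karakida (2021) studied its effect on the parameter space. When the output has the same width $M$ as the hidden layers, they found that most non-zero eigenvalues of the normalized conditional FIM lie at a single value of order $L$.

The FIM is an expected curvature. The curvature at an actual labelled sample is the *observed information* (Efron and Hinkley, 1978). Since the label has $M$ independent coordinates, one might expect the two spectra to agree as $M\to\infty$. They do not, and we determine the structure that appears instead.

The main result is a band law (Theorem 4.3). After an explicit affine change of variable, the distribution of $L/\lambda$ over the eigenvalues $\lambda$ is asymptotically $2\pi$-periodic. One period has the $\Sigma$-transform
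$$\exp\Big(\frac{a+3b}{4}\,\frac{1+w}{1-w}+\varepsilon(1-w)\Big).$$
Here $a$, $b$ and $\varepsilon$ measure the activation's slope fluctuation, curvature and saturation, accumulated over the layers.

Secondly, we prove a sharp transition (Theorem 4.4). Gaps of non-vanishing width separate the bands if and only if $\varepsilon=0$ and $a+3b<8$. Each separated band contains as many eigenvalues as the FIM has non-zero ones, to leading order.

Thirdly, we solve the exactly isometric case at every depth (Proposition 3.2). There the Fisher eigenvalue $L$ splits asymptotically into the terms of Leibniz's series $\frac{4L}{\pi}(1-\frac13+\frac15-\cdots)$.

Lastly, Section 5 evaluates the law for specific activations. No result assumes freeness or independence between the forward and backward passes.

### 1.1 Related Works

**Dynamical Isometry and Fisher Information.** Pennington et al. (2018) identified a Bernoulli class and a smooth class of deep Jacobian spectra. Our assumption contains both. Hayase and Karakida (2021) analyzed the FIM in the Bernoulli class through an affine matrix recursion, and Collins and Hayase (2021) proved the freeness it requires. Gautié et al. (2021) studied a continuum limit of such affine recursions. The bands come from a nonlinear term that these recursions lack.

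**Hessian of Deep Networks.** Pennington and Bahri (2017) modelled the Hessian as a free sum of its Fisher part and its residual part. For a fixed number of outputs, Jacot et al. (2020) proved that the two parts are asymptotically orthogonal and that the residual part vanishes in operator norm. With wide outputs, both parts have order $L$ and they interact. Other works treat the rank (S. P. Singh et al., 2021), Hessian blocks of shallow models (Dong et al., 2025), and the Gauss–Newton approximation (J. Singh et al., 2026). To our knowledge, the band law and its transition are new.

**Methods.** Eliminating layers by a Riccati equation is classical in optimal control (Mayne, 1966). We condition Haar matrices as in Rangan et al. (2019) and Collins and Hayase (2021), and center resolvents as in Haagerup (1997). Averaging over a fast phase is standard for one-dimensional disordered systems (Lifshits et al., 1988). The gap closing of free unitary Brownian motion itself is due to Durhuus and Olesen (1981) and Biane (1997).

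## 2 Preliminaries

### 2.1 Settings

Throughout, $Z,Z'$ are independent standard Gaussians, $\mathbb C^+$ is the upper half-plane, $\mathbb D$ is the unit disc, and $\operatorname{tr}=M^{-1}\operatorname{Tr}$ for matrices of any size.

**Network Architecture.** Let $\theta=(W_1,\dots,W_L)$ consist of independent $M\times M$ Haar orthogonal matrices. For an input $x^0=x$ with $\|x\|^2=M$, set
$$h^\ell=W_\ell x^{\ell-1},\qquad x^\ell=\varphi(h^\ell),\qquad f_\theta(x)=h^L.$$
The activation $\varphi$ is Lipschitz. Outside a finite set it is $C^2$ with bounded second derivative. We assume $\mathbb E\varphi(Z)^2=1$ and $\chi:=\mathbb E\varphi'(Z)^2>0$. Other weight scales and stationary signal variances reduce to this case by rescaling.

**Observed Information.** Draw a label $y\sim N(f_\theta(x),rI)$ with $r>0$. Holding $y$ fixed, define
$$\mathcal J=\nabla_\theta^2\,\frac{1}{2M}\|f_\theta(x)-y\|^2 .$$
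The model of Hayase and Karakida has $r=1$, and $\mathbb E_y\mathcal J$ is their conditional FIM divided by $M$.

Let $D_\ell=\operatorname{diag}\varphi'(h^\ell)$. The backward signals are $\delta^L=f_\theta(x)-y$, $g^\ell=W_{\ell+1}^\top\delta^{\ell+1}$ and $\delta^\ell=D_\ell g^\ell$. Put
$$E_\ell=\operatorname{diag}\big(g^\ell_i\varphi''(h^\ell_i)\big),\quad \hat q_\ell=\|x^\ell\|^2/M,\quad \hat r_\ell=\|\delta^\ell\|^2/M,\quad r_\ell=r\chi^{L-\ell}.$$

**Dual Observed Information.** Given vectors $v^k,\tilde v^k\in\mathbb R^M$, define
$$u^1=v^1,\qquad u^{k+1}=W_{k+1}D_ku^k+\sqrt{\hat q_k}\,v^{k+1}.\tag{1}$$
Let $Q_\ell(p)$ be the symmetric matrix of size $(2\ell-1)M$ whose quadratic form is
$$p\|u^\ell\|^2+\sum_{k<\ell}\Big(\langle u^k,E_ku^k\rangle+2\sqrt{\hat r_{k+1}}\,\langle\tilde v^k,D_ku^k\rangle\Big).\tag{2}$$

**Lemma 2.1.** Fix $L$ and let $M\to\infty$.

1. In probability, $\hat q_\ell\to1$, $\hat r_\ell\to r_\ell$, and the mixed moments of $(D_\ell,E_\ell)$ converge to those of $(\varphi'(Z),\sqrt{r_{\ell+1}}Z'\varphi''(Z))$.
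2. Replace the weights in (1) by independent Haar matrices that are independent of all the signals. There is a coupling under which, with probability tending to one, the eigenvalue counts of $\mathcal J$ and $Q_L(1)$ in every interval not containing $0$ differ by $O_L(1)$.

The proof is in Appendix A. From now on, $Q_\ell$ denotes the matrix after this replacement.

### 2.2 Free Probability Theory

**Freeness.** Let $\mathcal A,\mathcal B$ be finite families of symmetric random matrices, each with mixed moments converging in probability to constants. If $O$ is Haar orthogonal and independent of them, then $O\mathcal AO^\top$ and $\mathcal B$ are asymptotically free in probability (Collins and Śniady, 2006). In particular, alternating products of centered elements have limiting trace zero.

**$\Sigma$-transform.** For a probability measure $\nu$ on $\mathbb R/2\pi\mathbb Z$ and $w\in\mathbb D$, set
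$$N_\nu(w)=\int\frac{we^{is}}{1-we^{is}}\,\nu(ds),\qquad \eta_\nu=\frac{N_\nu}{1+N_\nu}.$$
If $U$ is holomorphic on $\mathbb D$ with $\operatorname{Re}U\ge0$, there is a unique $\nu$ satisfying
$$\eta_\nu\,e^{U(\eta_\nu)}=w,\tag{3}$$
and it is $\boxtimes$-infinitely divisible (Bercovici and Voiculescu, 1992). The function $e^U$ is its $\Sigma$-transform. For $\tau,\varepsilon\ge0$, let $\nu_{\tau,\varepsilon}$ correspond to
$$U(w)=\frac\tau2\,\frac{1+w}{1-w}+\varepsilon(1-w).\tag{4}$$
This measure is symmetric, since $U$ has real coefficients.

The measure $\nu_{\tau,0}$ is the law of free unitary Brownian motion at time $\tau$. Its support is the whole circle if $\tau\ge4$. If $\tau<4$, its support is $[-s_\tau,s_\tau]$, where
$$s_\tau=\arccos(1-\tau/2)+\tfrac12\sqrt{\tau(4-\tau)}$$
(Biane, 1997; see Zhong, 2012, Example 3.11).

## 3 Propagation of Spectral Distributions

### 3.1 Recursive Equations

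Let $B_\ell$ be the linear map $(v,\tilde v)\mapsto u^\ell$, and set $K_\ell=zB_\ell(I-zQ_\ell(0))^{-1}B_\ell^\top$. Then $K_1=zI$, and Appendix A shows that
$$K_{\ell+1}=z\hat q_\ell I+W_{\ell+1}D_\ell K_\ell\big[I-(E_\ell+z\hat r_{\ell+1}D_\ell^2)K_\ell\big]^{-1}D_\ell W_{\ell+1}^\top.\tag{5}$$
When the residual vanishes, $K_\ell/z$ obeys the affine recursion of Hayase and Karakida.

**Theorem 3.1.** As $M\to\infty$, the coefficients of $\operatorname{tr}\log(I-zQ_\ell(p))$ converge in probability to those of a formal series $\Phi_\ell(p)\in z\mathbb R[p][[z]]$. Write $m_\ell=-\partial_p\Phi_\ell$ and
$$P=\Big(\frac{p}{1-zp}+zr_{\ell+1}\Big)\varphi'(Z)^2+\sqrt{r_{\ell+1}}\,Z'\varphi''(Z).$$
Then $\Phi_1(p)=\log(1-zp)$ and
$$\Phi_{\ell+1}(p)=\log(1-zp)+\Phi_\ell(\omega)+\mathbb E\log\big(1-(P-\omega)m_\ell(\omega)\big),\tag{6}$$
where $\omega\in\mathbb R[p][[z]]$ is the unique solution of
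$$\mathbb E\,\frac{P-\omega}{1-(P-\omega)m_\ell(\omega)}=0.\tag{7}$$
The series $\Phi_L(1)=-\sum_{k\ge1}\frac{z^k}{k}\int\lambda^k\,\mu_L(d\lambda)$ determines a measure $\mu_L$ of mass $2L-1$. Away from $0$, the eigenvalue counting measure of $\mathcal J$ divided by $M$ converges weakly in probability to $\mu_L$.

The proof is in Appendix A.

### 3.2 An Example: Exact Isometry

**Proposition 3.2.** If $\varphi(x)=x$ or $\varphi(x)=|x|$, and $r=1$, then
$$\mu_L=\sum_{|k|<L}\delta_{\lambda_k},\qquad \lambda_k=\Big(2\sin\frac{(4k+1)\pi}{8L-2}\Big)^{-1}.$$

*Proof.* Here $P$ is deterministic, so $\omega=P$. With $z=2\sin\psi$, induction in (6) gives
$$e^{\Phi_\ell(p)}=\frac{\cos((2\ell-1)\psi)-p\sin(2\ell\psi)}{\cos\psi}.$$
For $\ell=L$ and $p=1$ this is a polynomial of degree $2L-1$ in $z$. It vanishes when $(4L-1)\psi=\pi/2+2\pi k$ with $|k|<L$, which accounts for all its roots. ∎

The Fisher spectrum in this example is $\delta_L$, whereas $\lambda_k/L\to4/((4k+1)\pi)$. The limiting reciprocals form an arithmetic progression. We next determine what remains of this progression under approximate isometry.

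## 4 Analysis under Approximate Dynamical Isometry

### 4.1 Assumptions

The activation now depends on $L$. Set $X=\varphi'(Z)^2-1$ and $Y=\varphi''(Z)$.

**Assumption 4.1.** There are $\kappa\in\mathbb R$ and $a,b,\varepsilon\ge0$ such that, as $L\to\infty$,
$$L\,\mathbb EX\to\kappa,\qquad L\,\mathbb EX^2\to a+\varepsilon,\qquad L\,\mathbb EX^k\to(-1)^k\varepsilon\quad(k\ge3),$$
$$L\,\mathbb EY^2\to b,\qquad\|Y\|_\infty\to0.$$

Under $\boxtimes$, means multiply and normalized variances (variance over squared mean) add. Hence the Jacobian's squared singular values have limiting mean $e^\kappa$ and normalized variance $a+\varepsilon$. The regime of Hayase and Karakida is $a=b=0$, with their $\varepsilon_1=\varepsilon$ and $\varepsilon_2=-\kappa-\varepsilon$. We do not require the constants to be small.

Define
$$c(t)=\sqrt r\,e^{\kappa(1-t)/2},\qquad\Gamma(t)=\int_0^tc(t')\,dt',\qquad\Gamma=\Gamma(1),\qquad\beta=\arctan\sqrt r.$$

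### 4.2 The Deep Limit

Let $\rho_L$ be the image of $\mu_L|_{\mathbb R\setminus\{0\}}$ under $\lambda\mapsto L/\lambda$.

**Proposition 4.2.** Under Assumption 4.1, the equation
$$\partial_t\Phi=-\zeta\big[p+(p^2+c^2)m\big]-(\kappa+\varepsilon)pm-\tfrac12(ap^2+bc^2)m^2+\varepsilon\log(1+pm),\tag{8}$$
with $m=-\partial_p\Phi$ and $\Phi|_{t=0}=0$, has a unique solution $\Phi(t,\zeta,p)\in\zeta\mathbb R[p][[\zeta]]$ for $t\in[0,1]$. The series converges for $|p|<3$ and small $|\zeta|$. The measures $\rho_L$ converge vaguely to a Radon measure $\rho$. The function $F(\zeta)=\Phi(1,\zeta,1)$ extends to $\mathbb C^+$, and $-F'$ is a Herglotz function with representing measure $\rho$.

The proof is in Appendix B.

### 4.3 Bands and Gaps

We first describe the mechanism. For an isometric layer, (5) reads $K\mapsto z+K/(1-zrK)$. If $r=0$, this is a translation of the projective line. If $r>0$ and $z$ is small, it is conjugate to a rotation, and each full turn accumulated over the layers produces $M$ eigenvalues. The activation perturbs the rotation. Over many turns, the perturbations average to a rotation-invariant free noise.

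Accordingly, we define the *phase* of an eigenvalue by
$$s(\lambda)=2\Gamma L/\lambda-2\beta.$$
The limiting counting measure of the phases, per unit width, is the image $\mathcal N$ of $\rho$ under $x\mapsto2\Gamma x-2\beta$.

**Theorem 4.3.** Suppose Assumption 4.1 holds, and put $\tau=(a+3b)/2$. For every $f\in C_c(\mathbb R)$,
$$\lim_{k\in\mathbb Z,\ |k|\to\infty}\int f(s-2\pi k)\,\mathcal N(ds)=\int\sum_{j\in\mathbb Z}f(s+2\pi j)\,\nu_{\tau,\varepsilon}(ds).$$

Thus $r$ and $\kappa$ set the positions of the bands but do not affect their limiting shape. Weak convergence alone would allow a small mass between the bands. The next theorem excludes it.

**Theorem 4.4.** Suppose Assumption 4.1 holds.

1. Let $\varepsilon=0$ and $\tau<4$, and let $I\subset(s_\tau,2\pi-s_\tau)$ be a compact interval. For all large $|k|$, we have $\mathcal N(2\pi k+I)=0$, and the mass of $\mathcal N$ between $2\pi(k-1)+I$ and $2\pi k+I$ is exactly one.
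2. Fix $r$ and a compact interval $I\subset(0,2\pi)$. If $\varepsilon=0$ and $|\kappa|+a+b$ is small enough, both conclusions hold for every $k\in\mathbb Z$.
3. If $\varepsilon>0$ or $\tau\ge4$, then $\liminf_{|k|\to\infty}\mathcal N(2\pi k+I)>0$ for every non-empty open interval $I$.

Both theorems are proved in Appendices C and D.

## 5 Analysis of Specific Activations

In each example the gain $\gamma$ is chosen so that $\mathbb E\varphi(Z)^2=1$.

**Hard tanh.** Let $\varphi(x)=\gamma\max(-T,\min(x,T))$ with $\mathbb P(|Z|>T)=\varepsilon/L$. Since $\mathbb E(Z^2-T^2)^+\sim2\varepsilon/L$, Assumption 4.1 holds with $\kappa=\varepsilon$ and $a=b=0$. Lagrange inversion in (3) gives
$$\int e^{ins}\,\nu_{0,\varepsilon}(ds)=\frac1n[w^{n-1}]\frac{e^{n\varepsilon(w-1)}}{(1-w)^2}=\mathbb E\Big(1-\frac{\operatorname{Poisson}(n\varepsilon)}{n}\Big)^+ .$$
Letting $n\to\infty$ shows that $\nu_{0,\varepsilon}(\{0\})=(1-\varepsilon)^+$. For $\varepsilon<1$, this is the weight of the Fisher atom found by Hayase and Karakida. The remaining mass fills the whole period for every $\varepsilon>0$.

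**Tanh.** Let $\varphi(x)=\gamma\tanh(dx)/d$ with $8Ld^4\to a$. Taylor expansion gives
$$X=-2d^2(Z^2-1)+O(d^4),\qquad Y=-2d^2Z+O(d^4)$$
in every moment norm. Also $\mathbb EX=\frac43d^4+O(d^6)$ and $\|Y\|_\infty=O(d)$. Hence $\varepsilon=0$, $\kappa=a/6$, $b=a/2$ and $\tau=5a/4$. Gaps of non-vanishing width occur exactly when $a<16/5$.

**A rippled linear activation.** Let $\varphi(x)=\gamma(x+\sqrt{2b/L}\,n^{-2}\sin nx)$ with $n=n_L\to\infty$. Then $\kappa=a=\varepsilon=0$ and $\tau=3b/2$. For every partial Jacobian, the squared singular values have mean tending to one and variance tending to zero, uniformly. So the Jacobian and the dual FIM divided by $L$ both have limiting spectrum $\delta_1$, as in a linear network. Nevertheless, the gaps close when $b\ge8/3$.

## 6 Conclusion

The concentration of the conditional FIM results from averaging over labels. Before averaging, the reciprocal spectrum has a periodic structure whose shape depends on only two numbers, $\tau$ and $\varepsilon$.

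The analysis has three limitations. The width tends to infinity before the depth. The results concern spectral distributions, so they do not exclude $o(M)$ outliers. The label is drawn from the model, and an arbitrary fixed label can correlate the backward and forward signals.

## A Proofs for the Wide Limit

*Proof of Lemma 2.1.* Given the earlier layers, $h^\ell$ is uniform on the sphere of radius $\|x^{\ell-1}\|$. By induction, its empirical law converges with all moments to that of $Z$, and $\hat q_\ell\to1$.

Now condition on the forward pass, the label and $W_{\ell+2},\dots,W_L$. Then $W_{\ell+1}$ is Haar subject to $W_{\ell+1}x^\ell=h^{\ell+1}$. Thus $g^\ell$ is uniform subject to
$$\|g^\ell\|=\|\delta^{\ell+1}\|,\qquad\langle g^\ell,x^\ell\rangle=\langle\delta^{\ell+1},h^{\ell+1}\rangle.$$
Suppose that $\hat r_{\ell+1}\to r_{\ell+1}$ and that this inner product is $o(M)$, as holds for $\ell+1=L$. Then we can write $g^\ell=(\sqrt{r_{\ell+1}}+o(1))\xi+o(1)x^\ell$, where $\xi$ is an independent standard Gaussian vector. This gives the joint moments of $(D_\ell,E_\ell)$. It also gives $\hat r_\ell\to\chi r_{\ell+1}$ and $\langle\delta^\ell,h^\ell\rangle=o(M)$. Downward induction proves part 1.

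For part 2, perturb the weights in a direction $V=(V_\ell)$. The derivatives of the preactivations satisfy
$$\dot h^{\ell+1}=W_{\ell+1}D_\ell\dot h^\ell+V_{\ell+1}x^\ell,$$
$$\ddot h^{\ell+1}=W_{\ell+1}\big(D_\ell\ddot h^\ell+\varphi''(h^\ell)(\dot h^\ell)^2\big)+2V_{\ell+1}D_\ell\dot h^\ell,$$
with entrywise products of vectors. Moreover, $M\langle V,\mathcal JV\rangle=\|\dot h^L\|^2+\langle\delta^L,\ddot h^L\rangle$. Define $A:V\mapsto(v,\tilde v)$ by
$$v^\ell=V_\ell x^{\ell-1}/\|x^{\ell-1}\|,\qquad\tilde v^\ell=V_{\ell+1}^\top\delta^{\ell+1}/\|\delta^{\ell+1}\|.$$
Then $u^\ell=\dot h^\ell/\sqrt M$ and $\mathcal J=A^\top Q_L(1)A$. The diagonal blocks of $AA^\top$ are identities, and its $2(L-1)$ other non-zero blocks have rank one. The non-zero eigenvalues of $\mathcal J$ are those of $(AA^\top)^{1/2}Q_L(1)(AA^\top)^{1/2}$, which differs from $Q_L(1)$ by rank at most $4L$.

Given all the signals, $W_2,\dots,W_L$ are independent and Haar subject to $W_{\ell+1}x^\ell=h^{\ell+1}$ and $W_{\ell+1}g^\ell=\delta^{\ell+1}$. Such a matrix is obtained from an unconditioned Haar matrix by at most two reflections that correct the images of $x^\ell$ and $g^\ell$. The replacement therefore changes $Q_L(1)$ by rank $O_L(1)$. Interlacing completes the proof. ∎

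*Proof of (5) and Theorem 3.1.* Let $d_\ell=\det(I-zQ_\ell(0))$, so that
$$\det(I-zQ_\ell(p))=d_\ell\det(I-pK_\ell).$$
In $Q_{\ell+1}$, replace $p\|u^{\ell+1}\|^2$ by $\langle u^{\ell+1},\Pi u^{\ell+1}\rangle$ for a symmetric matrix $\Pi$. Taking Schur complements in $v^{\ell+1}$ and $\tilde v^\ell$ gives
$$d_{\ell+1}\det(I-\Pi K_{\ell+1})=d_\ell\det(I-z\hat q_\ell\Pi)\det(I-\hat PK_\ell),\tag{9}$$
where
$$\hat P=D_\ell W_{\ell+1}^\top\Pi(I-z\hat q_\ell\Pi)^{-1}W_{\ell+1}D_\ell+z\hat r_{\ell+1}D_\ell^2+E_\ell.$$
Dividing by the value at $\Pi=0$ and comparing the terms linear in $\Pi$ yields (5).

By (5), $K_\ell$ is the conjugate by $W_\ell$ of a series independent of $W_\ell$. By induction, its coefficients have limiting mixed moments and are asymptotically free from $(D_\ell,E_\ell)$.

Equation (7) determines $\omega$ order by order, because $m_\ell=O(z)$. Take $\Pi=pI$, so that $\hat P$ is diagonal with the limiting moments of $P$. Put
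$$m=m_\ell(\omega),\qquad G=K_\ell(I-\omega K_\ell)^{-1},\qquad T=\frac{\hat P-\omega}{1-(\hat P-\omega)m}.$$
Then $\operatorname{tr}G\to m$, $\operatorname{tr}T\to0$, and
$$I-\hat PK_\ell=\big(I-(\hat P-\omega)m\big)\big(I-T(G-m)\big)(I-\omega K_\ell).$$
By freeness, $\operatorname{tr}(T(G-m))^k\to0$ coefficientwise for every $k\ge1$. The middle factor thus contributes nothing to $\operatorname{tr}\log$, and (9) gives (6).

Finally, at fixed $L$, all the matrices in (1) and (2) other than the $E_k$ are bounded. The limiting moments of the $E_k$ have Gaussian growth. Hence $(\lim\operatorname{tr}Q_L(1)^{2k})^{1/2k}=O_L(\sqrt k)$. Carleman's criterion and Lemma 2.1 give the last assertion. ∎

## B Proof for the Deep Limit

*Proof of Proposition 4.2.* **Convergence of coefficients.** Set $z=\zeta/L$ and work modulo a fixed power of $\zeta$. The coefficient of $\zeta^k$ in $\Phi_\ell$ has degree at most $k$ in $p$, so $\Phi_\ell$ lies in a fixed finite-dimensional space. The following estimates are uniform on bounded subsets of that space.

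Write $P=p'+\Delta$, where
$$p'=p+\frac\zeta L(p^2+r_{\ell+1})+O(L^{-2}),\qquad\Delta=p'X+\sqrt{r_{\ell+1}}Z'Y.$$
Uniformly in $t=\ell/L$, we have $r_{\ell+1}=c(t)^2+o(1)$ and
$$L\,\mathbb E\Delta\to\kappa p,\qquad L\,\mathbb E\Delta^2\to(a+\varepsilon)p^2+bc^2,\qquad L\,\mathbb E\Delta^k\to\varepsilon(-p)^k\quad(k\ge3).$$
Indeed, odd powers of $Z'$ have mean zero. The other terms containing $Y$ for $k\geq3$ vanish in the limit by Cauchy–Schwarz and $\|Y\|_\infty\to0$.

Solving (7) order by order gives $\omega-p'=O(1/L)$. With $m=m_\ell(p)$, it follows that
$$\Phi_\ell(\omega)=\Phi_\ell(p)-(\omega-p)m+O(L^{-2}),$$
$$\mathbb E\log\big(1-(P-\omega)m_\ell(\omega)\big)=(\omega-p')m+\mathbb E\log(1-\Delta m)+O(L^{-2}).$$
Therefore (6) becomes $\Phi_{\ell+1}-\Phi_\ell=L^{-1}\mathcal H+o(L^{-1})$, where $\mathcal H(t,p,m)$ is the right side of (8).

The coefficients of $\Phi=\sum_k\zeta^k\phi_k$ in (8) satisfy the triangular system
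$$\partial_t\phi_k=\kappa p\,\partial_p\phi_k+(\text{terms in }\phi_1,\dots,\phi_{k-1}).$$
It has a unique solution on $[0,1]$, and the Euler scheme above converges to it uniformly.

**Convergence of the series.** The characteristics of (8) are
$$\dot p=\mathcal H_m,\qquad\dot m=-\mathcal H_p,\qquad\dot\Phi=\mathcal H-m\mathcal H_m,$$
with $m(0)=\Phi(0)=0$. At $\zeta=0$ they give $m=0$ and $p(t)=e^{-\kappa t}p(0)$. By Rouché's theorem, for small $|\zeta|$ the map $p(0)\mapsto p(t)$ has a holomorphic inverse on $|p|<3$ for every $t\in[0,1]$. This constructs a holomorphic solution. Its Taylor coefficients satisfy the same triangular system, so it equals $\Phi$.

**Convergence of measures.** Let $\bar\mu_L$ be the image of $\mu_L$ under $\lambda\mapsto\lambda/L$. The moments of $\lambda^2\bar\mu_L(d\lambda)$ converge to a sequence of at most exponential growth. These measures therefore converge weakly to a compactly supported measure $\varpi$. Testing against $f(1/\lambda)/\lambda^2$ for $f\in C_c(\mathbb R)$ gives $\rho_L\to\rho$. Moreover,
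$$F(\zeta)=\zeta F'(0)+\int\frac{\log(1-\zeta\lambda)+\zeta\lambda}{\lambda^2}\,\varpi(d\lambda).\tag{10}$$
For $\zeta\in\mathbb C^+$ the integrand is bounded and continuous on $\mathbb R$. This extends $F$ to $\mathbb C^+$, where
$$-\operatorname{Im}F'(\zeta)=\operatorname{Im}\zeta\,\Big(\varpi(\{0\})+\int\frac{\rho(dx)}{|x-\zeta|^2}\Big).\qquad∎$$

## C Continuation to the Unit Disc

Substitute $p=ic(t)\frac{1+w}{1-w}$, and define
$$\Psi(t,\zeta,w)=\Phi(t,\zeta,p)+\log(1-w),\qquad N=-w\,\partial_w\Psi,\qquad\eta=\frac N{1+N}.$$
At $t=1$, the value $p=1$ corresponds to $w_*=e^{-2i\beta}$. Put
$$A_+=\frac Nw-1-w(1+N),\qquad A_-=\frac Nw-(1+2N)+w(1+N).$$
The chain rule gives $pm=A_+/2$ and $cm=A_-/(2i)$. Consequently,
$$p+(p^2+c^2)m=ic(1+2N),\qquad1+pm=\frac{1-w}2(1+N)\Big(1+\frac\eta w\Big).$$
Since $\partial_t\Psi=\partial_t\Phi+\frac\kappa2pm$, equation (8) becomes
$$\partial_t\Psi=-i\zeta c(1+2N)+R(w,N),\qquad\Psi|_{t=0}=\log(1-w),\tag{11}$$
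where, with principal logarithms,
$$R=-\frac{\kappa+2\varepsilon}4A_+-\frac a8A_+^2+\frac b8A_-^2+\varepsilon\Big[\log\frac{1-w}2+\log(1+N)+\log\Big(1+\frac\eta w\Big)\Big].$$
So far this holds for small $\zeta$ and for $w$ near $-1$.

**Lemma C.1.** The function $\Psi$ extends to a solution of (11) on $[0,1]\times\mathbb C^+\times\mathbb D$ that is $C^1$ in $t$ and holomorphic in $(\zeta,w)$. It satisfies $|\eta|\le|w|$. With $w_\delta^\pm=(1-\delta^2)e^{\pm i\delta}w_*$,
$$\operatorname{Im}\Psi(1,\zeta,w^+_\delta)-o(1)\le\operatorname{Im}\big[F(\zeta)+\log(1-w_*)\big]\le\operatorname{Im}\Psi(1,\zeta,w^-_\delta)+o(1)\tag{12}$$
as $\delta\downarrow0$, uniformly in $\zeta\in\mathbb C^+$.

*Proof.* **Extension.** Fix $t>0$ and let $\ell=\lceil tL\rceil$. By a diagonal argument, choose widths and realizations such that all Taylor coefficients in $\zeta$ of
$$F_L(\zeta,p)=M^{-1}\log\det\big(I-\zeta Q_\ell(p)/L\big)$$
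converge to those of $\Phi(t,\zeta,p)$. If $\operatorname{Im}\zeta>0$ and $\operatorname{Im}p\ge0$, the matrix $L/\zeta-Q_\ell(p)$ has negative definite imaginary part. Thus $F_L$ is defined there by continuation from $\zeta=0$.

The inequality $\log|\det(I-A)|\le|\operatorname{Tr}A|+\frac12\|A\|_{\mathrm{HS}}^2$ bounds $\operatorname{Re}F_L$ locally from above. The bound depends only on the first two moments at $p=0$ and $p=1$.

Fix a small $\zeta\in\mathbb C^+$. The argument for (10) shows that $F_L\to\Phi$ for real $|p|\le2$. For a large constant $C$, the functions $(C-F_L)^{-1}-(C-\Phi)^{-1}$ are bounded on the upper half-disc of radius $2$ and tend to zero on its diameter. Their log-moduli are subharmonic, so Fatou's lemma shows that they tend to zero inside. By Vitali's theorem, $F_L$ converges locally uniformly on $\mathbb C^+\times\mathbb C^+$. This extends $\Phi$ and $\Psi$. The upper bound on $\operatorname{Re}\Phi$ is uniform in $t$, so Vitali's theorem also gives continuity in $t$.

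**Bounds.** At $z=\zeta/L$, the matrix $K_\ell=B_\ell(1/z-Q_\ell(0))^{-1}B_\ell^\top$ has positive definite imaginary part, since $B_\ell$ is onto. Its eigenvalues $k_j$ lie in $\mathbb C^+$, so $e_j=(1+ick_j)/(1-ick_j)$ lies in $\mathbb D$. The identity $(1-pk_j)(1-w)=(1-ick_j)(1-we_j)$ gives
$$\Psi_L(w):=F_L+\log(1-w)=\Psi_L(0)+\frac1M\sum_{j=1}^M\log(1-we_j).\tag{13}$$
Hence $\operatorname{Re}N\ge-\frac12$, and the Schwarz lemma gives $|\eta|\le|w|$.

The function $\eta/w$ is close to $1$ for small $\zeta$ and $w$ near $-1$. By the maximum principle, it never equals $-1$. The right side of (11) is therefore holomorphic throughout $\mathbb C^+\times\mathbb D$ and continuous in $t$. The identity theorem extends the time-integrated form of (11).

**Boundary values.** By (13), the function $s\mapsto s/2-\operatorname{Im}\Psi_L(e^{is})$ is non-decreasing and gains $\pi$ over a period. Its value at radius $1-\delta^2$ is its convolution with a Poisson kernel, whose mass outside $[-\delta,\delta]$ is $O(\delta)$. Monotonicity gives (12) for $\Psi_L$ with error $O(\delta)$. Now let $L\to\infty$. ∎

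## D Analysis of Bands and Gaps

Let $x_k=\pi k/\Gamma$, and pass to a rotating frame:
$$\Psi_k(t,\zeta,w)=\Psi\big(t,x_k+\zeta,we^{-2ix_k\Gamma(t)}\big)+ix_k\Gamma(t).$$
With $N_k=-w\partial_w\Psi_k$, equation (11) becomes
$$\partial_t\Psi_k=-i\zeta c(1+2N_k)+R\big(we^{-2ix_k\Gamma(t)},N_k\big).\tag{14}$$
At the final time, $\Psi_k(1,\zeta,w)=\Psi(1,x_k+\zeta,w)+i\pi k$.

*Proof of Theorem 4.3.* **Compactness.** Fix $\zeta\in\mathbb C^+$. We have $|N_k|\le|w|/(1-|w|)$, and each logarithm in $R$ has imaginary part at most $\pi/2$ in modulus. Hence $\partial_t\operatorname{Im}\Psi_k$ is bounded uniformly in $k$, locally in $(\zeta,w)$. The functions $\operatorname{Im}\Psi_k$ are harmonic in $w$. By Arzelà–Ascoli, every sequence $|k|\to\infty$ has a subsequence along which they converge locally uniformly on $[0,1]\times\mathbb D$, together with their $w$-derivatives. Let $N_\infty$ be the limit of $N_k$.

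**Averaging.** Fix $w\ne0$. Since $\Gamma'(t)>0$, the Riemann–Lebesgue lemma shows that $(t,e^{-2ix_k\Gamma(t)})$ equidistributes in the product of $[0,1]$ and the circle. The function $\operatorname{Im}R$ is bounded, and it is continuous except where $\eta/w=-1$. That set contains at most one angle for each $t$, so it is null for the limiting distribution. We may therefore average over the angle in the time integral of (14).

At fixed $N$, the angular means are
$$\overline{A_+}=-1,\qquad\overline{A_+^2}=1-2N(1+N),\qquad\overline{A_-^2}=1+6N(1+N).$$
The terms $\log(1-w)$ and $\log(1+\eta/w)$ have mean zero. Up to a real constant, the mean of $R$ is thus
$$\frac\tau2N(1+N)+\varepsilon\log(1+N),\qquad\tau=\frac{a+3b}2.\tag{15}$$

**Solution of the averaged equation.** Differentiating in $w$ gives
$$\partial_tN_\infty=-\big(U(\eta_\infty)-2i\zeta c\big)\,w\,\partial_wN_\infty,\qquad\eta_\infty|_{t=0}=w,$$
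with $U$ as in (4). This equation is triangular in the Taylor coefficients at $w=0$, so its solution is unique. Characteristics give
$$\eta_\infty e^{tU(\eta_\infty)}=we^{2i\zeta\Gamma(t)}.$$
At $w=0$, the averaged equation gives $\lim\operatorname{Im}\Psi_k(1,\zeta,0)=\operatorname{Im}(-i\zeta\Gamma)$. Comparing with (3), we obtain along the full sequence
$$\operatorname{Im}\Psi_k(1,\zeta,w)\to\operatorname{Im}\Big[-i\zeta\Gamma+\int\log\big(1-we^{2i\zeta\Gamma+is}\big)\,\nu_{\tau,\varepsilon}(ds)\Big].$$

**Recovery of the measure.** The limit is continuous up to $|w|=1$, because $\operatorname{Im}\zeta>0$. By (12), the harmonic functions $\operatorname{Im}[F(x_k+\zeta)+\log(1-w_*)]+\pi k$ converge, locally boundedly in $\zeta$, to its value at $w_*$. Their derivatives converge too, so
$$-F'(x_k+\zeta)\to-\Gamma\int\cot\big(\Gamma\zeta-\beta+s/2\big)\,\nu_{\tau,\varepsilon}(ds).$$
The Herglotz function $-\Gamma\cot(\Gamma\zeta-\beta+s/2)$ has a unit atom at each solution of $2\Gamma\zeta-2\beta\in-s+2\pi\mathbb Z$. Pointwise convergence of Herglotz functions implies vague convergence of their measures. The symmetry of $\nu_{\tau,\varepsilon}$ completes the proof. ∎

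*Proof of Theorem 4.4.* **Part 3.** By Theorem 4.3, it suffices to show that $\nu=\nu_{\tau,\varepsilon}$ has full support. For $\varepsilon=0$, this is Biane's result. Let $\varepsilon>0$, and suppose $\nu$ vanishes on an arc. Then $N_\nu$ extends analytically to some point $w$ of the circle, with $\operatorname{Re}N_\nu(w)=-\frac12$. There $|\eta_\nu|=1$ and $\eta_\nu\ne1$, so
$$\operatorname{Re}U(\eta_\nu)=\varepsilon\operatorname{Re}(1-\eta_\nu)>0.$$
Taking moduli in (3) gives a contradiction.

**Part 1.** Put $w=e^{i\sigma}$, $S_k=\Psi_k-i\sigma/2$ and $n=\partial_\sigma S_k$. Then $N_k=in-\frac12$, and
$$A_+=2n\sin\sigma-1-\cos\sigma,\qquad A_-=i\big(2n(\cos\sigma-1)+\sin\sigma\big).$$
For $\varepsilon=0$, equation (14) takes the form
$$\partial_tS_k=\mathcal K:=2\zeta cn+\tilde R\big(\sigma-2x_k\Gamma(t),n\big),\qquad S_k|_{t=0}=\log\Big(2\sin\frac\sigma2\Big)-\frac{i\pi}2.$$
Here $\tilde R(\sigma,n)$ is a real polynomial in $n$, $\cos\sigma$ and $\sin\sigma$. By (15), its angular mean is $-\tau n^2/2$ plus a constant. The characteristic starting at $\sigma=\alpha$ solves
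$$\dot\sigma=-\mathcal K_n,\qquad\dot n=\mathcal K_\sigma,\qquad\dot S=\mathcal K-n\mathcal K_n,\qquad n(0)=\tfrac12\cot\tfrac\alpha2.$$

The classical averaging theorem states that solutions of a smooth ODE with one fast periodic phase converge to those of the averaged ODE. The convergence is uniform on bounded time intervals and on compact sets of data for which the averaged solutions exist (Sanders et al., 2007, Chapter 2). Using $\Gamma(t)$ as the time variable, we get
$$\sigma(t)\to\alpha-2\zeta\Gamma(t)+\frac{t\tau}2\cot\frac\alpha2\tag{16}$$
as $|k|\to\infty$. This holds locally uniformly in complex $(\alpha,\zeta)$ with $0<\operatorname{Re}\alpha<2\pi$, so derivatives in $\alpha$ converge as well.

Fix $s^*\in I$, and let $\zeta^*=(\beta+s^*/2)/\Gamma$. The map $\alpha\mapsto\alpha+\frac\tau2\cot\frac\alpha2$ sends $\{\alpha\in(0,2\pi):4\sin^2\frac\alpha2>\tau\}$ increasingly onto $(s_\tau,2\pi-s_\tau)$. Let $\alpha^*$ be the preimage of $s^*$. At $(\alpha^*,\zeta^*)$, the limit in (16) ends at $\sigma(1)=-2\beta$, and its $\alpha$-derivative is positive for every $t\in[0,1]$.

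By Rouché's theorem, there is a polydisc $\mathcal V$ centered at $(\zeta^*,-2\beta)$, independent of large $|k|$, on which the equation $\sigma(1)=\sigma$ has a unique solution $\alpha_k(\zeta,\sigma)$ near $\alpha^*$. This solution is holomorphic, and uniqueness makes it real at real points. The final value of $S$ along this characteristic defines a holomorphic function $\hat S_k$ on $\mathcal V$. At real points $\dot S$ is real, so $\operatorname{Im}\hat S_k=-\pi/2$ there.

To identify $\hat S_k$, start from the real characteristic at the center of $\mathcal V$. Add a small positive imaginary part to $\alpha$, and then a much smaller one to $\zeta$. Since $\partial_\alpha\sigma(t)>0$, this produces an open set of characteristics that stay in $\operatorname{Im}\sigma>0$. In that region $S_k$ is a classical solution, by Lemma C.1. Hence $\hat S_k=S_k(1,\cdot,\cdot)$ on an open set, and therefore on all of $\mathcal V\cap(\mathbb C^+)^2$.

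Let $\delta\downarrow0$ in (12), and use $\operatorname{Im}\log(1-w_*)=\pi/2-\beta$. For real $\zeta$ in a neighborhood of $\zeta^*$ independent of $k$, we obtain
$$\operatorname{Im}F(x_k+\zeta+i0)=-\pi(k+1).$$
Finitely many such neighborhoods cover the phases in $I$. By Stieltjes inversion, $\mathcal N$ has no mass on $2\pi k+I$ and has mass exactly one between consecutive copies of $I$.

**Part 2.** The coefficients of $\tilde R$ are $O(|\kappa|+a+b)$. As this quantity tends to zero, Gronwall's inequality gives (16) with $\tau=0$, uniformly over all $k\in\mathbb Z$. The rest of the proof of part 1 applies unchanged. ∎
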